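# Exact convergence rates for weighted Bayesian solutions without a link condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order of the worst case Ky Fan error of weighted Gaussian posteriors in $L^2(-1,1)$ for a class of severely ill-posed problems. The class contains Gaussian deconvolution, band-limited inversion, and the Laplace transform with data on a bounded interval. We assume that the discretization is sufficiently fine and that the prior is of Sobolev type of integer order $m$, and we put $r=m-\frac12$. For weights $\sigma^2\le\alpha\to0$, where $\sigma$ is the noise level, the posterior converges for all solutions of smoothness $s$ if and only if $s\ge r/2$. Some a priori weight gives the minimax rate if and only if $s>r$, while the unweighted posterior attains this rate for no $s>0$.

## 1. Introduction

We consider the equation

$$Tx=y,\tag{1.1}$$

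where $T$ is an injective compact operator from $\mathcal X=L^2(-1,1)$ into a real separable Hilbert space $\mathcal Y$ and $y=Tx^\dagger$. As in Neubauer and Pikkarainen [12], it is discretized by orthogonal projectors $Q_n$ onto $n$-dimensional spaces $\mathcal Y_n\subset\overline{\mathcal R(T)}$, with $Q_n\to I$ pointwise on $\overline{\mathcal R(T)}$. The data are $T_nx^\dagger+E_n$, where $T_n:=Q_nT$ and $E_n$ has distribution $N(0,\sigma^2Q_n)$. We also allow $n=\infty$, which means $Q_n=I$ and white noise.

For a prior $N(0,\Gamma)$ and a weight $\alpha>0$, the *weighted Bayesian approach* of [12] yields the random measure $M^\alpha_{\mathrm{post},n}:=N(X^\alpha_{\mathrm{post},n},\Gamma^\alpha_{\mathrm{post},n})$ on $\mathcal X$, with

$$X^\alpha_{\mathrm{post},n}:=(\alpha\Gamma^{-1}+T_n^*T_n)^{-1}T_n^*(T_nx^\dagger+E_n),\qquad \Gamma^\alpha_{\mathrm{post},n}:=\sigma^2(\alpha\Gamma^{-1}+T_n^*T_n)^{-1}.\tag{1.2}$$

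The choice $\alpha=\sigma^2$ gives the ordinary posterior.

The rates in [12] concern solutions in $\mathcal X_\Gamma:=\mathcal D(\Gamma^{-1/2})$. For an analysis in $\mathcal X$, that paper points to a link condition between $T$ and $\Gamma$. We ask what happens in $\mathcal X$ for standard operators and priors that are not so linked. How smooth must $x^\dagger$ be, and what does the weight achieve?

Let $d$ be the number of singular values of $T_n$ that are at least $\sqrt\alpha$. Let $r$ be the smoothness of the paths of the prior and $s$ that of $x^\dagger$ (see Section 2). For severely ill-posed problems in which $\Gamma$ and $T^*T$ commute, the contraction rate

$$d^{-s}+\sigma\alpha^{-1/2}d^{-r}\tag{1.3}$$

was proven in [3, 9]. These are the results closest to ours. They show that a prior that is too smooth does no harm, in agreement with Natterer's theorem on Hilbert scales [11]. Non-commuting operators were treated under link conditions in [1, 2, 7], and upper bounds based on a modulus of continuity were given in [8].

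For the operators, priors, and discretizations specified in Section 2, we prove that $d^{-s}$ in (1.3) has to be replaced by

$$\varepsilon_s(d):=\begin{cases}d^{\,r-2s},&0\le s<r,\\ d^{-r}\sqrt{\ln d},&s=r,\\ d^{-s},&s>r,\end{cases}\tag{1.4}$$

with matching upper and lower bounds. In particular, the solution needs exactly half the smoothness of the prior, and the operator enters the rate only through $d$.

The main step is to show that, after an analytic change of variable, the Tikhonov filter of each such operator is essentially a truncated Legendre expansion. The posterior mean then behaves like an approximation by Lanczos' tau method [10]. Our assumption on $T$ is a division property of the kind familiar from de Branges spaces [6]. A related structure was used in [4] to prove geometric decay of singular values. Here we need the singular spaces as well.

Section 2 contains the assumptions and the reduction to Legendre expansions. Exact data are treated in Section 3, and the results in the Ky Fan metric follow in Section 4.

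## 2. Preliminaries

Positive constants $c,C$, and those implied by $\asymp$ and $O$, may depend on $T$, $\Gamma$, the sequence $\{\mathcal Y_n\}$, and fixed smoothness indices. They never depend on $\alpha,\tau,\sigma,n$, or $x^\dagger$. Spaces are complexified when necessary.

The Prokhorov distance to a point measure and the Ky Fan metric are given by

$$\rho_{\rm P}(\mu,\delta_x)=\inf\{\varepsilon>0:\mu(\|\cdot-x\|\ge\varepsilon)\le\varepsilon\},\qquad \rho_{\rm K}(X_1,X_2)=\inf\{\varepsilon>0:\mathbb P(\operatorname{dist}(X_1,X_2)>\varepsilon)<\varepsilon\}.$$

For random measures, dist is $\rho_{\rm P}$.

**Definition 2.1. (Sobolev type).** *The prior is of* Sobolev type *of order $m\in\mathbb N$ if*

$$\mathcal X_\Gamma=\{x\in H^m:x^{(j)}(\pm1)=0,\ j\in J_0^\pm\}$$

*for some sets $J_0^\pm\subset\{0,\dots,m-1\}$, and if*

$$\|x\|_\Gamma^2:=\|\Gamma^{-1/2}x\|^2=\sum_{j=0}^ma_j\|x^{(j)}\|^2+\pi_+(x)+\pi_-(x)\asymp\|x\|_{H^m}^2.$$

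*Here $a_j\ge0$, $a_m>0$, and $\pi_\pm$ is a quadratic form in $x(\pm1),\dots,x^{(m-1)}(\pm1)$.*

We assume this throughout and put $r:=m-\frac12$. Examples are integrated Brownian motions, Matérn processes of smoothness $r$, and $\Gamma=(-\Delta)^{-m}$ with the Dirichlet Laplacian.

Integration by parts shows that $\Lambda:=\Gamma^{-1}$ is a differential operator of order $2m$. Its domain consists of the $x\in H^{2m}$ satisfying conditions of the form

$$B_j^\pm(x):=(\pm2)^jj!\,x^{(j)}(\pm1)+\sum_{i<j}b^\pm_{ji}x^{(i)}(\pm1)=0,\qquad j\in J^\pm,\tag{2.1}$$

where $J^\pm:=J_0^\pm\cup\{2m-1-j:0\le j<m,\ j\notin J_0^\pm\}$ has $m$ elements. By the min-max principle, the $j$-th eigenvalue of $\Gamma$ is of order $j^{-2m}$.

Smoothness is measured in $\mathcal X^s:=\mathcal D(\Gamma^{-s/2m})$ with the norm $\|x\|_s:=\|\Gamma^{-s/2m}x\|$. This space is $H^s$ if $J_0^\pm=\emptyset$ and $0\le s\le m$. For $M\in2m\mathbb N$ we have $\|x\|_M\asymp\|x\|_{H^M}$ on $\mathcal X^M\supset C_c^\infty(-1,1)$.

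**Definition 2.2. (Division property).** *Let $\mathcal O$ be an open elliptic region with foci $\pm1$. A space of functions has the* division property *if its elements extend holomorphically to $\mathcal O$, and if it contains $f/(\cdot-z)$ whenever it contains $f$ and $f(z)=0$, $z\in\mathcal O$.*

We assume throughout that $\mathcal R(T^*)$ has this property for some $\mathcal O$. This covers the following operators.

(a) *Convolution.* Let $Tx=k*x\in L^2(\mathbb R)$ with a real kernel $k\ne0$ such that $|\hat k(\eta)|\le Ce^{-c(\eta-\xi)}|\hat k(\xi)|$ for $0\le\xi\le\eta$. The Gaussian, Poisson, and sinc kernels qualify. The elements of $\mathcal R(T^*)$ are $f(t)=\int e^{it\xi}g(\xi)\,d\xi$ with $g\in|\hat k|L^2$. If $f(z)=0$ and $|\operatorname{Im}z|<c$, then $f/(\cdot-z)$ corresponds to

$$i\int_\xi^\infty e^{iz(\eta-\xi)}g(\eta)\,d\eta=-i\int_{-\infty}^\xi e^{iz(\eta-\xi)}g(\eta)\,d\eta.$$

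This function lies in $|\hat k|L^2$ by Young's inequality, applied to the left side for $\xi>0$ and to the right side for $\xi<0$.

(b) *Laplace transform.* Let $Tx(\xi)=\int_{-1}^1e^{-\xi t}x(t)\,dt$ and $\mathcal Y=L^2(\xi_0,\xi_1)$ with a bounded interval. If $T^*w(z)=0$, then $T^*w/(\cdot-z)$ is the image of $\int_{\xi_0}^\xi e^{z(\xi-\eta)}w(\eta)\,d\eta$ under $T^*$.

(c) *Moments.* Let $Tx=(R^{-j}\int_{-1}^1t^jx\,dt)_{j\ge0}\in\ell^2$ with $R>1$. Then $\mathcal R(T^*)$ is the Hardy space of the disk of radius $R$.

**Definition 2.3. (Admissibility).** *The pair $(\alpha,n)$ is* admissible *if one of the following holds:*

(A1) $\|(I-Q_n)T\|^2\le\alpha$;

(A2) *the spaces $\mathcal Y_j$ are nested and every $T^*\mathcal Y_j$ has the division property.*

Condition (A1) includes $n=\infty$. Condition (A2) holds, for instance, if the first $n$ moments are observed in (c). We write $d(\tau)$ for the number of singular values of $T_n:\mathcal X\to\mathcal Y$ in $[\sqrt\tau,\infty)$, and $d:=d(\alpha)$. Note that $d\to\infty$ as $\alpha\to0$ and $n\to\infty$.

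Let $P_k$ be the Legendre polynomials, $p_k:=(k+\frac12)^{1/2}P_k$, $v_k:=\langle v,p_k\rangle$, and $\nu_k:=k(k+1)$. Let $S_N$ be the orthogonal projector onto the polynomials of degree less than $N$, and put $\mathcal E_b:=\{\cos\theta:|\operatorname{Im}\theta|\le b\}$. We use the classical facts

$$\|(I-S_k)v\|\le C(1+k)^{-j}\|v\|_{H^j},\qquad(\pm2)^jj!\,p_k^{(j)}(\pm1)=p_k(\pm1)\prod_{i<j}(\nu_k-\nu_i),\tag{2.2}$$

$$\max_{\mathcal E_b}|p_k^{(j)}|\le C(1+k)^je^{bk},\qquad|v_k|\le Ce^{-bk}\max_{\mathcal E_b}|v|.\tag{2.3}$$

In (2.3), $v$ is holomorphic near $\mathcal E_b$ and $b$ ranges over a compact subset of $(0,\infty)$. These two bounds follow from Cauchy's formula and the asymptotics of the Legendre functions of both kinds [13, Chapter 8].

**Proposition 2.4.** *There is a constant $a>0$ with the following property. Let $(\alpha,n)$ be admissible, $\tau\ge\alpha$, $N:=d(\tau)$, and $A:=(\tau I+T_n^*T_n)^{-1}T_n^*T_n$. Then there is a conformal map $\chi$ of a neighbourhood of $\mathcal E_{10a}$ into $\mathcal O$ that maps $[-1,1]$ increasingly onto itself and satisfies $|\chi'|\asymp1$ on $\mathcal E_{10a}$, such that the unitary operator $Ux:=(x\circ\chi)\sqrt{\chi'}$ gives*

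$$UAU^*=S_N+W,\qquad|\langle Wp_k,p_l\rangle|\le Ce^{-5a(|k-N|+|l-N|)}.\tag{2.4}$$

*Moreover,*

$$d(\tau)-d(\tau')\le C(1+\ln(\tau'/\tau)),\qquad\tau'\ge\tau\ge\alpha.\tag{2.5}$$

*Proof.* Let first $n=\infty$. We equip $\mathcal H:=\mathcal R(T^*)$ with the norm $\|f\|_{\mathcal H}:=\min\{\|w\|:T^*w=f\}$. By the closed graph theorem, this norm dominates the maximum norm on each compact subset of $\mathcal O$.

Fix $b>0$ with $\mathcal E_b\subset\mathcal O$. Dividing out finitely many zeros, we find $\varphi\in\mathcal H$ without zeros in $\mathcal E_b$. The operators

$$R_zf:=\frac{f-f(z)\varphi/\varphi(z)}{\cdot-z},\qquad z\in\partial\mathcal E_b,$$

are closed and hence bounded on $\mathcal H$. The identity $R_z-R_{z'}=(z-z')R_zR_{z'}$ shows that their norms are locally bounded in $z$, and hence uniformly bounded. Put

$$|f|_+^2:=\|f\|^2+\tau\|f\|_{\mathcal H}^2,\qquad|v|_-^2:=\|v\|^2+\tau^{-1}\|Tv\|^2,\qquad G_v(z):=\int_{-1}^1\frac{v(t)\varphi(t)}{z-t}\,dt.$$

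For $z\in\partial\mathcal E_b$ we have

$$\frac{f(z)G_v(z)}{\varphi(z)}=\int_{-1}^1vR_zf\,dt+\int_{-1}^1\frac{vf}{z-t}\,dt.$$

The right side is bounded by $C\|Tv\|\|f\|_{\mathcal H}+C\|v\|\|f\|\le C|f|_+|v|_-$. Thus the continuous function $\kappa(z):=2+\sup\{|f(z)|:|f|_+\le1\}$ satisfies $\kappa(\bar z)=\kappa(z)$ and

$$|f|\le\kappa\,|f|_+,\qquad|G_v|\le C\kappa^{-1}|v|_-\qquad\text{on }\partial\mathcal E_b.\tag{2.6}$$

Let $h$ be the $2\pi$-periodic harmonic function on $0<\operatorname{Im}\theta<b$ with boundary values $0$ on $\mathbb R$ and $\ln\kappa(\cos\theta)$ on $\mathbb R+ib$. For $v\in C_c^\infty(-1,1)$, the functions

$$|f(\cos\theta)\sin\theta|\,e^{-h(\theta)}\qquad\text{and}\qquad|G_v(\cos\theta)\sin\theta|\,e^{h(\theta)}$$

are subharmonic and continuous up to the boundary. On the upper line they are controlled by (2.6). Their integrals over a period of the lower line are at most $C\|f\|$ and $C\|v\|$; the second bound uses the $L^2$ boundedness of the Hilbert transform. Majorizing by Poisson integrals, we obtain

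$$|f(\cos\theta)|\le Ce^{h(\theta)}|f|_+,\qquad|G_v(\cos\theta)|\le Ce^{-h(\theta)}|v|_-\tag{2.7}$$

whenever $\operatorname{Im}\theta$ is bounded away from $0$. By density this holds for all $v\in\mathcal X$.

We now choose a variable in which $h$ is linear. The positive even function $h(\xi+ib)$ has a Fourier series $bN_*+\sum_{j\ge1}h_j\cos j\xi$ with $N_*>0$ and $|h_j|\le2bN_*$. Therefore

$$h=N_*\operatorname{Im}\Phi,\qquad\Phi(\theta):=\theta+\sum_{j\ge1}\frac{h_j}{N_*}\frac{\sin j\theta}{\sinh jb},$$

and $|\Phi'|+|\Phi''|\le C$ for $|\operatorname{Im}\theta|\le b/2$. On $\mathbb R$, $N_*\Phi'$ is the normal derivative of $h$, which is the convolution of $h(\cdot+ib)$ with $\frac\pi{4b^2}\cosh^{-2}\frac{\pi\xi}{2b}$. Hence $\Phi'\ge c$ on $\mathbb R$, and $\operatorname{Re}\Phi'\ge c/2$ on a strip of fixed width.

It follows that $\Phi$ is injective on that strip and that $\Phi^{-1}$ is defined on a fixed strip $|\operatorname{Im}\theta|<20a$. Since $\Phi$ is odd and commutes with translation by $2\pi$, the formula $\chi(\cos\theta):=\cos\Phi^{-1}(\theta)$ defines a conformal map of the interior of $\mathcal E_{20a}$ into $\mathcal E_b$. It maps $[-1,1]$ increasingly onto itself. By the theorems of Montel and Hurwitz, $|\chi'|\asymp1$ on $\mathcal E_{10a}$.

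On the curve $\chi(\partial\mathcal E_{10a})$, (2.7) holds with $h=10aN_*$. Using (2.3) and Cauchy's formula $(Uv)_k=\frac1{2\pi i}\oint G_v\,\varphi^{-1}U^*p_k\,dz$ along this curve, we get

$$|(Uf)_k|\le Ce^{-10a(k-N_*)}|f|_+,\qquad|(Uv)_k|\le Ce^{10a(k-N_*)}|v|_-.$$

For $f=AU^*p_k$ we have $|f|_+^2=(Uf)_k$, and for $v=(I-A)U^*p_k$ we have $|v|_-^2=(Uv)_k$. With $\tilde A:=UAU^*$, this yields

$$\langle\tilde Ap_k,p_k\rangle\le Ce^{-20a(k-N_*)},\qquad\langle(I-\tilde A)p_k,p_k\rangle\le Ce^{20a(k-N_*)}.\tag{2.8}$$

Under (A2) we choose $\varphi\in T^*\mathcal Y_1$. Then $R_z$ leaves each $T^*\mathcal Y_n$ invariant, and the same argument applies to $T_n$ with uniform constants. Under (A1) we have

$$\tau I+T_n^*T_n\le\tau I+T^*T\le2(\tau I+T_n^*T_n).$$

Passing from $T$ to $T_n$ therefore decreases $A$ and at most doubles $I-A$. Hence (2.8) holds in all cases.

Since $0\le\tilde A\le I$, (2.8) bounds the Hilbert–Schmidt norm of $\tilde A-S_{\lceil N_*\rceil}$ by a constant. By Weyl's inequalities, the numbers of eigenvalues of $A$ in $[\frac12,1]$ and in $[\frac23,1]$ are both $N_*+O(1)$. These numbers are $d(\tau)$ and $d(2\tau)$, so (2.5) follows by iteration. We may also replace $N_*$ by $N$ in (2.8). This gives $\|Wp_k\|\le Ce^{-10a|k-N|}$, and (2.4) follows from the symmetry of $W$. ∎

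## 3. Convergence analysis for exact data

In this section $(\alpha,n)$ is admissible, $d$ is sufficiently large, and

$$x_n^\alpha:=(\alpha\Lambda+T_n^*T_n)^{-1}T_n^*T_nx^\dagger.$$

We apply Proposition 2.4 with $\tau:=\alpha\lambda$, where $\lambda:=d^{2m}$. By (2.5), $N=d-O(\ln d)$, so that $\lambda\asymp N^{2m}$. We abbreviate $[k]:=1+|k-N|$.

We work in the new variable, that is, we replace $\Gamma$, $T_n$, $x^\dagger$ by $U\Gamma U^*$, $T_nU^*$, $Ux^\dagger$. Errors and the norms $\|\cdot\|_s$ do not change, and the norm equivalences of Section 2 hold uniformly. The conditions (2.1) keep their form, with bounded coefficients. The coefficients of $\Lambda$ are holomorphic and bounded on $\mathcal E_{5a}$, and the leading one is bounded away from zero.

Fix $M\in2m\mathbb N$ larger than all smoothness indices under consideration, and put

$$K(x,\delta):=\inf\{\|x-v\|+\delta^M\|v\|_M:v\in\mathcal X^M\}.$$

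Spectral truncation and (2.2) give

$$K(x,\delta)\le2\delta^s\|x\|_s,\qquad\|(I-S_k)x\|\le CK\big(x,\tfrac1{1+k}\big)\le C[k]^MK\big(x,\tfrac1N\big).\tag{3.1}$$

We first choose a basis of the boundary conditions that is well conditioned near degree $N$. By (2.2), $\nu_N^{-j}B_j^\pm(p_k)/p_k(\pm1)$ is a polynomial in $\xi=\nu_k/\nu_N$ whose coefficients differ from those of $\xi^j$ by $O(N^{-2})$. The matrix $\big(\binom ji\big)_{j\in J^\pm,\,0\le i<m}$ is of Vandermonde type and hence invertible. Thus, for $0\le i<m$, there are bounded coefficients $c_{ij}^\pm$ such that

$$\ell_i^\pm:=N^{i-\frac12}\sum_{j\in J^\pm}c_{ij}^\pm\nu_N^{-j}B_j^\pm\qquad\text{satisfies}\qquad\ell_i^\pm(p_k)=N^{i-\frac12}p_k(\pm1)\,q_i^\pm(\nu_k/\nu_N).\tag{3.2}$$

Here $q_i^\pm$ is a polynomial of degree less than $2m$ with bounded coefficients, and $q_i^\pm(\xi)-(\xi-1)^i$ is divisible by $(\xi-1)^m$. Consequently,

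$$|\ell_i^\pm(p_k)|\le C[k]^C,\qquad\ell_i^\pm(p_{N+l})=(\pm1)^{N+l}(2l)^i+O(N^{-1})\quad\text{for fixed }l.\tag{3.3}$$

The $2m$ sequences $(\pm1)^ll^i$ form a fundamental system of the recurrence with characteristic polynomial $(z^2-1)^m$. They are therefore linearly independent on $0\le l<2m$. Hence there is a unique *tau approximation*

$$\tilde x\in\mathcal D(\Lambda)\cap\big(S_Nx^\dagger+\operatorname{span}\{p_N,\dots,p_{N+2m-1}\}\big),$$

and

$$\|\tilde x-S_Nx^\dagger\|\asymp\Theta(x^\dagger):=\max_{i,\pm}|\ell_i^\pm(S_Nx^\dagger)|.\tag{3.4}$$

The next theorem shows that this quantity governs the error for each individual solution.

**Theorem 3.1.** *For every $x^\dagger\in\mathcal X$,*

$$\|x_n^\alpha-x^\dagger\|+K(x^\dagger,1/N)\asymp\Theta(x^\dagger)+K(x^\dagger,1/N).\tag{3.5}$$

*Proof.* Denote the left side by $\eta$ and the right side by $\tilde\eta$. Put $x:=x_n^\alpha$, $v:=x-x^\dagger$, and $g:=\Lambda x/\lambda$. We first show that

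$$|v_k|\le C\eta e^{-4a(N-k)}\quad(k<N),\qquad|x_k|+|g_k|\le C\eta e^{-4a(k-N)}\quad(k\ge N).\tag{3.6}$$

The normal equation reads $\tau g+T_n^*T_nv=0$. It shows that $g$, and hence $x$, is holomorphic near $\mathcal E_{5a}$. Thus

$$Y:=\sum_l[l]^{2m}e^{a(l-N)}|x_l|<\infty.$$

By (2.3), $|\langle\Lambda p_l,p_k\rangle|\le C(1+l)^{2m}e^{a(l-k)}$, so that

$$|g_k|\le CYe^{-a(k-N)}\qquad\text{for all }k.\tag{3.7}$$

The normal equation is equivalent to $(I-A)g+Av=0$, that is, to

$$S_Nv+(I-S_N)g=-W(v-g).$$

By (2.4) and (3.7), both $|v_k|$ for $k<N$ and $|g_k|$ for $k\ge N$ are therefore at most $C(\eta+Y)e^{-5a|k-N|}$. Together with (3.7) for $k<N$, this gives

$$\max_{\mathcal E_b}|g|\le C(\eta+Y)e^{bN},\qquad2a\le b\le4a.$$

We solve $\Lambda x=\lambda g$ by variation of constants, starting at $0$. The initial values are bounded by $C\|x\|_{H^{2m}}\le C\lambda\|g\|$, and the Cauchy kernel of the equation is $O(|z-\zeta|^{2m-1})$. Integrating first inside $\mathcal E_{2a}$ and then along a curve $b\mapsto\cos(\xi+ib)$, we obtain

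$$\max_{\partial\mathcal E_{4a}}|x|\le C\lambda(\eta+Y)\Big(e^{2aN}+\int_{2a}^{4a}(4a-b)^{2m-1}e^{bN}db\Big)\le C(\eta+Y)e^{4aN}.$$

Hence $|x_l|\le C(\eta+Y)e^{-4a(l-N)}$. By (3.1) we also have $|x_l|\le C[l]^M\eta$. In the sum defining $Y$, use the first bound for $l>N+l_0$ and the second otherwise. For a large fixed $l_0$ this yields $Y\le C\eta+Y/2$. Thus $Y\le C\eta$, and (3.6) follows.

Let $\ell$ be one of the $\ell_i^\pm$. Since $\ell(x)=0$,

$$\ell(S_Nx^\dagger)=-\sum_{k\ge N}x_k\ell(p_k)-\sum_{k<N}v_k\ell(p_k).$$

Now (3.3) and (3.6) imply $\tilde\eta\le C\eta$.

For the converse put $\tilde v:=\tilde x-x^\dagger$ and $\tilde g:=\Lambda\tilde x/\lambda$. Then $S_N\tilde v=0$. By (3.1) and (3.4), $\|\tilde v\|\le C\tilde\eta$ and $|\tilde x_l|\le C[l]^M\tilde\eta$. Since $\tilde x_l=0$ for $l\ge N+2m$, the argument for (3.7) gives $|\tilde g_k|\le C\tilde\eta e^{-a(k-N)}$ for all $k$. Using $\langle g,v\rangle=-\tau^{-1}\|T_nv\|^2\le0$ and (3.6), we find

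$$\lambda^{-1}\|x-\tilde x\|_\Gamma^2=\langle g-\tilde g,v-\tilde v\rangle\le|\langle g,\tilde v\rangle|+|\langle\tilde g,v\rangle|+|\langle\tilde g,\tilde v\rangle|\le C\tilde\eta(\eta+\tilde\eta).$$

We estimate the coefficients of $x-\tilde x$ by (3.6) for $k<N/2$, and the remaining part by (2.2). This gives

$$\|x-\tilde x\|^2\le C\tilde\eta(\eta+\tilde\eta)+C\eta^2e^{-4aN}.$$

Since $\eta\le\|x-\tilde x\|+C\tilde\eta$, it follows that $\eta\le C\tilde\eta$ for large $N$. ∎

From now on $L$ runs through the numbers $1,2,4,\dots$ below $2N$.

**Proposition 3.2.** *For every $x\in\mathcal X$,*

$$\Theta(x)\le C\sum_LL^rK\big(x,\tfrac1{NL}\big).\tag{3.8}$$

*Proof.* By reflection it suffices to treat $\ell_i^+$. For a compactly supported function $\mu$, put $\phi_\mu:=\sum_k\mu(k)p_k(1)p_k$, so that $\|\phi_\mu\|^2=\sum_k(k+\frac12)\mu(k)^2$. If $\mu$ is supported in $[2,\infty)$, the identity $(2k+1)P_k=P_{k+1}'-P_{k-1}'$ gives

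$$\phi_\mu=\phi_{\tilde\mu}',\qquad\phi_{\tilde\mu}(\pm1)=0,\qquad\tilde\mu(y):=\frac{\mu(y-1)-\mu(y+1)}{2y+1}.$$

Let $R\ge N/2$ and $1\le D\le2R$. Suppose that $\mu$ is supported in a subinterval of $[R/4,2R]$ of length at most $2D$, and that $|\mu^{(j)}|\le CD^{-j}$ for $j\le M$. Each step $\mu\mapsto\tilde\mu$ gains a factor $C/(RD)$ in these bounds and uses one derivative. Integrating by parts $M$ times, we get

$$|\langle x,\phi_\mu\rangle|\le C(RD)^{1/2}\min\{\|x\|,(RD)^{-M}\|x\|_{H^M}\}.\tag{3.9}$$

Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $V_Rx:=\sum_k\vartheta(k/R)x_kp_k$. Then $\ell_i^+((S_N-V_{N/2})x)=N^{i-1/2}\sum_L\langle x,\phi_{\mu_L}\rangle$, where

$$\mu_L(y):=q_i^+\Big(\frac{y(y+1)}{\nu_N}\Big)\Big(1-\vartheta\Big(\frac{2y}N\Big)\Big)\Big(\vartheta\Big(\frac{N-y}{2L}\Big)-\vartheta\Big(\frac{N-y}L\Big)\Big).$$

Since $q_i^+$ vanishes to order $i$ at $1$, (3.9) applies to $(N/L)^i\mu_L$ with $R=N$ and $D=L$. The term with index $L$ thus contributes at most $CL^{i+1/2}K(x,\frac1{NL})$, and $i+\frac12\le r$.

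It remains to bound $\ell_i^+(V_{N/2}x)$. The Cauchy–Schwarz inequality gives $|B_j^+(V_Rx)|\le CR^{2j+1}\|x\|$. Applying (3.9) to $V_{2R}-V_R$, $V_{4R}-V_{2R},\dots$ and using $j<M$, we also get

$$|B_j^+(v-V_Rv)|\le CR^{2j+1-2M}\|v\|_{H^M},$$

first for polynomials and then, by density, for all $v\in H^M$. As $B_j^+$ vanishes on $\mathcal X^M$, these bounds imply $|B_j^+(V_Rx)|\le CR^{2j+1}K(x,R^{-2})$. By (3.2), $|\ell_i^+(V_{N/2}x)|\le CN^rK(x,N^{-2})$, which is dominated by the last term in (3.8). ∎

In the following theorem, $u_\beta(t):=(1-t)^\beta(1+t)^{\lceil\beta\rceil}$ in the original variable.

**Theorem 3.3.** *Let $(\alpha,n)$ be admissible and $d$ sufficiently large.*

(i) *Let $-\frac12<\beta<m-1$, where $\beta$ is not an integer or belongs to $J_0^+$. Then $u_\beta\in\mathcal X^s$ for $0\le s<\beta+\frac12$, and for $x^\dagger=u_\beta$,*

$$\|x_n^\alpha-x^\dagger\|\asymp d^{\,r-2\beta-1}.$$

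(ii) *For every $s\ge0$, with $\varepsilon_s$ as in (1.4),*

$$\sup_{\|x^\dagger\|_s\le1}\|x_n^\alpha-x^\dagger\|\asymp\varepsilon_s(d).$$

*Proof.* (i) Cutting off $u_\beta$ at distance $\delta$ from $\pm1$ shows that $K(x^\dagger,\delta)\le C\delta^{\beta+1/2}$. This proves the stated smoothness and, by (3.5) and (3.8), the upper bound. Since $\beta+\frac12<r$, the term $K(x^\dagger,1/N)$ in (3.5) is of smaller order. It therefore suffices to show that $\Theta(x^\dagger)\ge cN^{r-2\beta-1}$.

In the new variable, $x^\dagger=(1-t)^\beta\psi$, where $\psi(1)\asymp1$ and each derivative of $\psi$ is uniformly bounded. The equations defining $c^+_{m-1,j}$ tend to those of a divided difference, so that

$$c^+_{m-1,j}\to c_j:=(m-1)!\prod_{i\in J^+\setminus\{j\}}(j-i)^{-1}.$$

If $\beta\in J_0^+$, then $x^\dagger$ is smooth, and $B_j^+(S_Nx^\dagger)-B_j^+(x^\dagger)$ decays faster than any power of $N$. Moreover, $B_j^+(x^\dagger)=0$ for $j<\beta$ and $|B_\beta^+(x^\dagger)|\asymp1$. The claim follows from (3.2) with $i=m-1$.

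If $\beta$ is not an integer, Rodrigues' formula gives, with rising factorials,

$$\int_{-1}^1(1-t)^\beta P_k\,dt=\frac{2^{\beta+1}(-\beta)_k}{(\beta+1)_{k+1}}\sim\kappa_\beta k^{-2\beta-2},\qquad\kappa_\beta\ne0.$$

Together with (2.2), this yields for $j<2m$

$$2^jj!\,(S_Nx^\dagger)^{(j)}(1)=\Big(\frac{\kappa_\beta\psi(1)}{2(j-\beta)}+o(1)\Big)N^{2j-2\beta}.$$

Indeed, for $\psi=1$ and $j>\beta$ one sums over $k<N$. For $\psi=1$ and $j<\beta$, the differentiated series converges uniformly and vanishes at $1$, so the partial sum is minus the tail. A general $\psi$ is expanded at $1$ to high order, and the higher powers and the smooth remainder contribute terms of smaller order. The claim now follows from (3.2), because

$$\sum_{j\in J^+}\frac{c_j}{j-\beta}=\frac{(-1)^{m-1}(m-1)!}{\prod_{j\in J^+}(j-\beta)}\ne0.$$

(ii) For $s\ne r$ the upper bound follows from (3.1), (3.5), and (3.8). For $s=r$ we use the K- and J-descriptions of the interpolation space $\mathcal X^r=(\mathcal X,\mathcal X^M)_{r/M,2}$ [5, Chapter 3]:

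$$\sum_L(NL)^{2r}K\big(x,\tfrac1{NL}\big)^2\le C\|x\|_r^2,\qquad\Big\|\sum_L(NL)^{-r}w_L\Big\|_r^2\le C\sum_L\big(\|w_L\|+(NL)^{-M}\|w_L\|_M\big)^2.\tag{3.10}$$

The first inequality and the Cauchy–Schwarz inequality in (3.8) give the upper bound. We prove the lower bounds separately.

*Case $s<r$.* Let $u$ be the function from (i) with $\beta=-\frac14$, so that $\Theta(u)\ge cN^{r-1/2}$. Split $u=u^{\rm lo}+u^{\rm mid}+u^{\rm hi}$ by cutting the spectrum of $\Gamma^{-1/2m}$ at $N^2/R$ and $RN^2$. From $K(u,\delta)\le C\delta^{1/4}$ we get

$$\|u^{\rm lo}\|_{1/3}\le C(N^2/R)^{1/12},\qquad\|u^{\rm mid}\|_s\le CR^{s+1/4}N^{2s-1/2},\qquad\|u^{\rm hi}\|\le C(RN^2)^{-1/4}.$$

By (3.8), $\Theta(u^{\rm lo})+\Theta(u^{\rm hi})\le CR^{-1/12}N^{r-1/2}$. For a large fixed $R$, therefore, $\Theta(u^{\rm mid})/\|u^{\rm mid}\|_s\ge cN^{r-2s}$. This is of larger order than $N^{-s}$, so (3.5) gives the assertion.

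*Case $s=r$.* Write $\ell_{m-1}^+(S_Nx)=\langle x,\phi\rangle$, where $\phi$ is a polynomial of degree less than $N$. As $\ell_{m-1}^+$ annihilates multiples of $(1-t)^{2m}$, we have

$$(1-t)^{2m}\phi=\sum_{|l|\le2m}\gamma_lp_{N+l}.$$

The coefficients of $p_{k\pm1}$ in $tp_k$ are $\frac12+O(k^{-2})$. Hence (3.3) implies

$$\sum_l\gamma_le^{il\theta}=(1-\cos\theta)^{2m}F(e^{i\theta})+O(N^{-1}).$$

Here $F$ is the rational function equal to $\sum_{l<0}(2l)^{m-1}z^l$ for $|z|>1$. Its only pole is at $1$ and has order $m$. We insert Laplace's formula [13, Section 8.21],

$$(\tfrac\pi2\sin\theta)^{1/2}p_k(\cos\theta)=\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O((k\theta)^{-1}),\qquad k^{-1}\le\theta\le1.$$

With constants $c>0$ and $\theta_0$, this gives

$$\phi(\cos\theta)=c\,\theta^{-m-1/2}\big(\cos(N\theta+\theta_0)+O(\theta)\big),\qquad N^{-1/(4m+1)}\le\theta\le1.$$

Let $w\ge0$ be a nonzero smooth function supported in $[1,2]$, and put $w_L(\cos\theta):=Lw(L\theta)\cos(N\theta+\theta_0)$. For a large constant $L_0$ and $L_0\le L\le N^{1/(4m+1)}$,

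$$\|w_L\|+(NL)^{-M}\|w_L\|_M\le C,\qquad\langle w_L,\phi\rangle\ge cL^r.$$

Let $x:=\sum(NL)^{-r}w_L$, summed over these $L$. Then $\|x\|_r\le C\sqrt{\ln N}$ by (3.10), while $\Theta(x)\ge cN^{-r}\ln N$. Again (3.5) gives the assertion.

*Case $s>r$.* Choose $x^\dagger$ in the span of the first $2N+1$ eigenfunctions of $\Gamma$, with $S_{2N}x^\dagger=0$ and $\|x^\dagger\|_s=1$. By (3.6),

$$cN^{-s}\le\|x^\dagger\|\le\|x_n^\alpha-x^\dagger\|+Ce^{-4aN}\big(\|x_n^\alpha-x^\dagger\|+N^{-s}\big),$$

which completes the proof. ∎

Part (i) can be checked by hand in one case. Let $\Gamma=(-\Delta)^{-2}$ with Dirichlet conditions, let $x^\dagger=u_0\equiv1$, and observe the first $n$ moments, $n$ even. Then

$$\lim_{\alpha\to0}x_n^\alpha=1+\frac{n(n-1)P_{n+2}-(n+3)(n+4)P_n}{8n+12},$$

and the error is asymptotic to $\sqrt{n/32}$.

## 4. Convergence analysis for noisy data

We return to the original variable and consider the worst case error

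$$\mathcal K_s:=\sup_{\|x^\dagger\|_s\le1}\rho_{\rm K}(M^\alpha_{\mathrm{post},n},\delta_{x^\dagger}).$$

The standing assumptions on $T$ and $\Gamma$ remain in force. The parameters $\alpha$ and $n$ do not depend on the data.

**Theorem 4.1.** *Let $s\ge0$, let $(\alpha,n)$ be admissible, and let $d$ be sufficiently large. Then, for all $\sigma>0$,*

$$\mathcal K_s\asymp\min\big\{1,\ \varepsilon_s(d)+\sigma\alpha^{-1/2}d^{-r}\big\}.\tag{4.1}$$

*Proof.* Put $G:=(\Gamma^{-1}+\alpha^{-1}T_n^*T_n)^{-1}$, so that $\Gamma^\alpha_{\mathrm{post},n}=\sigma^2\alpha^{-1}G$. Apply Proposition 2.4 with $\tau=\alpha$. For $k<d$, the Cauchy–Schwarz inequality gives

$$|(Uv)_k|^2\le|\langle Wp_k,p_k\rangle|\,\langle(I-A)^{-1}v,v\rangle\le Ce^{-10a(d-k)}\|G^{-1/2}v\|^2.$$

Using this for $k<d/2$ and (2.2) for the remaining coefficients, we obtain $\|G\|\le Cd^{-2m}$. Since $G\le\Gamma$, the $j$-th eigenvalue of $G$ is at most $C\max\{j,d\}^{-2m}$.

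Conversely, the span of the first $2d$ eigenfunctions of $\Gamma$ contains a $d$-dimensional subspace orthogonal to the first $d$ singular functions of $T_n$. On it, $\|G^{-1/2}v\|\le Cd^m\|v\|$. Hence $G$ has $d$ eigenvalues of order $d^{-2m}$. With $\Delta_\sigma:=\sigma\alpha^{-1/2}d^{-r}$, we conclude that

$$\operatorname{tr}\Gamma^\alpha_{\mathrm{post},n}\asymp\Delta_\sigma^2,\qquad\|\Gamma^\alpha_{\mathrm{post},n}\|\le C\Delta_\sigma^2/d.$$

The centred normal variable $Z:=X^\alpha_{\mathrm{post},n}-x_n^\alpha$ has covariance at most $\Gamma^\alpha_{\mathrm{post},n}$. Let $Z'$ be independent of $Z$ with distribution $N(0,\Gamma^\alpha_{\mathrm{post},n})$. By Gaussian concentration, each of $\|Z\|$ and $\|Z'\|$ exceeds $C\Delta_\sigma$ with probability at most $e^{-d}$. Therefore

$$\rho_{\rm K}(M^\alpha_{\mathrm{post},n},\delta_{x^\dagger})\le\|x_n^\alpha-x^\dagger\|+C\Delta_\sigma+2e^{-d}.\tag{4.2}$$

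For the lower bound we use the symmetry of $Z$ and $Z'$ and the inequality $\max_\pm\|v\pm z\|\ge\max\{\|v\|,\|z\|\}$. Applied to $Z$ and then to $Z'$, it shows that the left side of (4.2) is at least $\min\{\frac12,\|x_n^\alpha-x^\dagger\|\}$. By the Paley–Zygmund inequality, $\mathbb P(\|Z'\|\ge c\Delta_\sigma)\ge c$, so the left side is also at least $c\min\{1,\Delta_\sigma\}$. Now (4.1) follows from Theorem 3.3(ii). ∎

The threshold $s=r/2$ in (4.1) also decides convergence for fixed solutions.

**Theorem 4.2.** *Let $\alpha\to0$ and $n\to\infty$ (or $n=\infty$) along admissible pairs.*

(i) *If $x^\dagger\in\mathcal X^{r/2}$ and $\sigma\alpha^{-1/2}d^{-r}\to0$, then $\rho_{\rm K}(M^\alpha_{\mathrm{post},n},\delta_{x^\dagger})\to0$. The second condition holds, in particular, if $\alpha\ge\sigma^2$.*

(ii) *For every $0\le s<r/2$ there is an $x^\dagger\in\mathcal X^s$, independent of $T$ and of the parameters, such that $\rho_{\rm K}(M^\alpha_{\mathrm{post},n},\delta_{x^\dagger})\to1$ for every choice of the noise levels.*

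*Proof.* By Theorem 3.3(ii), the operators $x^\dagger\mapsto x_n^\alpha-x^\dagger$ are eventually uniformly bounded from $\mathcal X^{r/2}$ to $\mathcal X$. They tend to zero on the dense subspace $\mathcal X^m$. Together with (4.2), this proves (i).

For (ii), take $x^\dagger=u_\beta$ with a non-integer $\beta$ such that $s<\beta+\frac12<r/2$. By Theorem 3.3(i), $D:=\|x_n^\alpha-x^\dagger\|\to\infty$. At distance $t$ from its mean, a normal density of any variance is at most $1/t$. Projecting onto the direction of $x_n^\alpha-x^\dagger$, we see that

$$\mathbb P\big(\|x_n^\alpha-x^\dagger+Z+Z'\|\le1\big)\le2/(D-1).$$

The left side is the expected posterior mass of the unit ball around $x^\dagger$. This mass is at least $(1-\rho_{\rm K}(M^\alpha_{\mathrm{post},n},\delta_{x^\dagger}))^2$, which proves (ii). ∎

Finally, we compare (4.1) with the best rate that any method can achieve.

**Theorem 4.3.** *Let $s>0$. Let $\sigma\to0$ and $n\to\infty$ (or $n=\infty$) with $(\sigma^2,n)$ admissible, and put $d_\sigma:=d(\sigma^2)$. Then*

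$$\inf_{\hat X}\sup_{\|x^\dagger\|_s\le1}\rho_{\rm K}(\hat X,x^\dagger)\asymp d_\sigma^{-s},\tag{4.3}$$

*where the infimum is taken over all estimators. Moreover:*

(i) *For $\alpha=\sigma^2$, we have $d_\sigma^{\,s}\mathcal K_s\to\infty$.*

(ii) *If $s>r$, the weight $\alpha=\sigma^2\exp(\sqrt{d_\sigma})$ gives $\mathcal K_s\asymp d_\sigma^{-s}$.*

(iii) *If $s\le r$, then $d_\sigma^{\,s}\mathcal K_s\to\infty$ for every admissible choice of weights $\alpha\to0$.*

*Proof.* Choose $v$ in the span of the first $d_\sigma+1$ eigenfunctions of $\Gamma$, orthogonal to the first $d_\sigma$ singular functions of $T_n$, with $\|v\|=cd_\sigma^{-s}$ and $\|v\|_s\le1$. Since $\|T_nv\|\le\sigma\|v\|$, the total variation distance between the data distributions for $v$ and $-v$ tends to zero. For one of these two solutions, any estimator therefore errs by at least $\|v\|$ with probability at least $\frac13$. This proves the lower bound in (4.3).

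Let $\tau:=\sigma^2\exp(\sqrt{d_\sigma})$. By (2.5), $d(\tau)\asymp d_\sigma$. Consider the ordinary Tikhonov estimator $(\tau I+T_n^*T_n)^{-1}T_n^*(T_nx^\dagger+E_n)$. By (2.4) and (3.1), its bias has norm

$$\|(I-S_{d(\tau)}-W)Ux^\dagger\|\le Cd_\sigma^{-s}.$$

The second moment of its noise term is at most $\sigma^2\tau^{-1}\operatorname{tr}A\le Cd_\sigma\exp(-\sqrt{d_\sigma})$. Chebyshev's inequality completes the proof of (4.3).

Assertions (i) and (ii) follow from (4.1) and $d(\tau)\asymp d_\sigma$. For (iii), suppose that $\mathcal K_s=O(d_\sigma^{-s})$ along some sequence. Then (4.1) forces $\sigma^2\le\alpha d^{2r}$ eventually, so that $d_\sigma\ge d/2$ by (2.5). It follows that $\varepsilon_s(d)=O(d^{-s})$, which is false for $s\le r$. ∎

In the commuting case (1.3), the ordinary posterior is order optimal for $0<s\le r$. For the operators considered here, this is exactly the range in which no admissible a priori weight gives the optimal rate. Even the matched prior, $s=r$, loses a factor $\sqrt{\ln d_\sigma}$. For $s>r$ the weighting proposed in [12] is both necessary and sufficient, and the weight in Theorem 4.3(ii) does not depend on $s$.

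The proofs use that $\Gamma^{-1}$ is an ordinary differential operator. Priors of fractional order, higher dimensional domains, and data dependent weights are not covered.

## References

[1] S. Agapiou, S. Larsson, and A. M. Stuart, *Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems*, Stochastic Process. Appl. 123 (2013), 3828–3860.

[2] S. Agapiou and P. Mathé, *Posterior contraction in Bayesian inverse problems under Gaussian priors*, in: New Trends in Parameter Identification for Mathematical Models, Birkhäuser, Cham, 2018, 1–29.

[3] S. Agapiou, A. M. Stuart, and Y.-X. Zhang, *Bayesian posterior contraction rates for linear severely ill-posed inverse problems*, J. Inverse Ill-Posed Probl. 22 (2014), 297–321.

[4] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017), 1227–1248.

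[5] J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*, Springer, Berlin, 1976.

[6] L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, Englewood Cliffs, 1968.

[7] S. Gugushvili, A. W. van der Vaart, and D. Yan, *Bayesian linear inverse problems in regularity scales*, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020), 2081–2107.

[8] B. T. Knapik and J.-B. Salomond, *A general approach to posterior contraction in nonparametric inverse problems*, Bernoulli 24 (2018), 2091–2121.

[9] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten, *Bayesian recovery of the initial condition for the heat equation*, Comm. Statist. Theory Methods 42 (2013), 1294–1313.

[10] C. Lanczos, *Trigonometric interpolation of empirical and analytical functions*, J. Math. and Phys. 17 (1938), 123–199.

[11] F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Applicable Anal. 18 (1984), 29–37.

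[12] A. Neubauer and H. K. Pikkarainen, *Convergence results for the Bayesian inversion theory*, J. Inverse Ill-Posed Probl. 16 (2008), 601–613.

[13] G. Szegő, *Orthogonal Polynomials*, 4th edn., American Mathematical Society, Providence, 1975.
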